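# Diagonal state space models started from a shared pole: a plateau that grows with latent state size

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning dynamics of a linear state space model (SSM) can be solved exactly when its state-transition matrix is frozen at $A=a_0I$. We ask how long that solution survives when the $N$ diagonal entries of $A$ are also trained, and what follows it. We consider gradient flow with a common learning rate and Gaussian input and output weights of variance of order $1/N$. Under a nondegeneracy condition on the data, the frozen solution remains accurate until an explicit time $T$ of order $\sqrt{N/\log N}$, and then fails. Until then each latent state behaves like a three-layer linear network, and $T$ is given by an arithmetic–geometric mean. For white inputs, infinite sequence length, balanced weights, and a target that is a finite positive mixture of modes with poles above $a_0$, we determine the whole limiting learning curve. Every fixed positive loss level below the plateau is reached at time $(1+o(1))T$, whatever the order of the target, and only a bounded number of poles have moved by then. In this regime, adding latent states slows learning.

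## 1 Introduction

Smékal et al. [1] carried the theory of deep linear networks [2] over to SSMs by working in the frequency domain. For $N$ latent states they set $A=aI$, held it fixed, and found that learning speeds up with $N$. They left the joint dynamics of $A$, $B$ and $C$ open. A model with $A=aI$ has a single time scale, so this raises a question: **if $A$ is trained, when does the frozen solution break down, and do extra states bring that moment forward or postpone it?**

Other analyses of trained recurrences describe aligned modes [3], outlier eigenvalues of a dense matrix from small weights [4, 5], the solutions selected by balanced or near-zero initialization [6, 7], and plateaus caused by long memory in the target [8]. We know of no earlier sharp law for training time as a function of state size. We give three results.

- For general nondegenerate data, we solve the joint dynamics of $A,B,C$ on the plateau as $N\to\infty$ and find its length, including the constant. The result extends to stacks of balanced layers.
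- For balanced Gaussian weights and white inputs of infinite length, we prove that every finite positive mixture of modes with poles above $a_0$ is learned to any fixed accuracy at asymptotically that same time.
- We show that the delay has order $N$ under fully symmetric initialization, and order at least $N^{1/3}$ when the weights are equal and the poles evenly spaced.

The mechanism is a race between latent states. Races won by the largest initial weight are known in multi-pathway linear networks [9], tensor decomposition [10] and shallow networks [11], and we borrow that picture. Here the race takes place inside a model that has already fitted a nonzero response, and we follow it through successive escapes toward modes that are not orthogonal. Over-parameterization is also known to worsen the final convergence rate for a ReLU neuron [12]. The delay found here occurs at fixed accuracy and diverges with $N$. Appendix A contains the proofs.

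## 2 Trainable poles in the Fourier domain

Consider the single-input, single-output SSM with real parameters $A=\mathrm{diag}(a_1,\dots,a_N)$, $B=(b_i)$ and $C=(c_i)$. We call the $a_i\in(-1,1)$ its poles. As in [1], its frequency response is
$$H_k=\sum_i b_ic_iG_k(a_i),\qquad G_k(a)=(1-e^{-2\pi\mathrm jk/L}a)^{-1}.$$
Given transformed inputs $U_k$ and outputs $Y_k$, put $\varphi(a)=(G_k(a)U_k)_k$ and use the inner product $\frac1L\mathrm{Re}\sum_kF_k\overline{F'_k}$. The squared loss is
$$\mathcal L=\tfrac12\|Y-f\|^2,\qquad f=\sum_ib_ic_i\varphi(a_i).$$

We also allow the limit $L\to\infty$ with $|U_k|=1$ and outputs produced by a transfer function $h$. We call this the *white-input setting*. The space is then the Hardy space $H^2$ of power series with real square-summable coefficients, and
$$Y=h,\qquad \varphi(a)(z)=\frac1{1-az},\qquad \langle F,\varphi(a)\rangle=F(a).$$

In either setting define $R(a)=\langle Y-f,\varphi(a)\rangle$. Gradient flow with unit time constant is
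$$\dot b_i=R(a_i)c_i,\qquad \dot c_i=R(a_i)b_i,\qquad \dot a_i=R'(a_i)b_ic_i. \tag{1}$$
The *frozen flow* has the same initial condition but sets $\dot a_i=0$. We write $\Theta(t)$ and $\Theta^{\rm fr}(t)\in\mathbb R^{3N}$ for the two trajectories.

The sufficient statistics of [1] are $\sigma(a)=\langle Y,\varphi(a)\rangle$ and $\eta(a)=\|\varphi(a)\|^2$. For $A(0)=a_0I$, define
$$\Lambda_*=\frac{\sigma(a_0)}{\eta(a_0)},\qquad r_*=Y-\Lambda_*\varphi(a_0),\qquad \mathcal L_*=\tfrac12\|r_*\|^2,\qquad g=\langle r_*,\varphi'(a_0)\rangle .$$
The first three are the best gain, residual and loss available with the pole $a_0$. The number $g$ is the remaining force on that pole. Our nondegeneracy assumption is
$$\sigma(a_0)>0,\qquad g\neq0. \tag{2}$$
The data and $a_0$ are fixed as $N\to\infty$.

## 3 Learning dynamics on the plateau

We start with the symmetric initialization of [1].

**Proposition 1.** *Assume (2), $A(0)=a_0I$ and $b_i(0)=c_i(0)=\sqrt{\nu/N}$, with $\nu>0$ fixed. The gain $\Lambda=CB$ and the common pole $a$ satisfy*
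$$\dot\Lambda=2\Lambda\big(\sigma(a)-\Lambda\eta(a)\big),\qquad \dot a=\frac\Lambda N\Big(\sigma'(a)-\frac\Lambda2\eta'(a)\Big). \tag{3}$$
*Moving the pole by a small fixed distance takes time of order $N$.*

The rate $N\sigma$ in [1, eq. (6)] is what one obtains by differentiating with respect to the shared scalars, which multiplies each gradient by $N$. We compare state sizes at a fixed learning rate per entry and a fixed initial norm.

Unequal weights change the picture. A heavier state moves its pole faster, which makes its weight grow faster in turn. Let $(\bar b_i,\bar c_i)$ be the limit of the frozen flow. At that limit $R(a_0+x)=gx+O(x^2)$, which suggests the decoupled equations
$$\dot X_i=g\,b_ic_i,\qquad \dot b_i=g\,X_ic_i,\qquad \dot c_i=g\,X_ib_i, \tag{4}$$
started from $(0,\bar b_i,\bar c_i)$. This is gradient ascent on $gX_ib_ic_i$. The two-layer linear network identified in [1] has gained a third layer, the displacement of the pole.

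Equations (4) are those of the Euler top. They conserve $b_i^2-X_i^2$ and $c_i^2-X_i^2$, so state $i$ blows up at time
$$T_i=\frac1{|g|}\int_0^\infty\frac{dx}{\sqrt{(x^2+\bar b_i^2)(x^2+\bar c_i^2)}}=\frac{\pi}{2|g|\,\mathrm{AGM}(|\bar b_i|,|\bar c_i|)}. \tag{5}$$
The last equality is Gauss's formula for the arithmetic–geometric mean. For balanced weights, $\bar b_i=\bar c_i$, the solution is elementary:
$$X_i(t)=\bar b_i\tan(g\bar b_it),\qquad b_i(t)=\bar b_i\sec(g\bar b_it). \tag{6}$$
Set
$$s_i=\bar b_i^2+\bar c_i^2,\qquad M=\max_i\mathrm{AGM}(|\bar b_i|,|\bar c_i|),\qquad T=\frac{\pi}{2|g|M}.$$

**Theorem 2.** *Assume (2) and $A(0)=a_0I$. As $N\to\infty$, suppose that $\|B(0)\|+\|C(0)\|$ is bounded, that $\|B(0)+C(0)^\top\|$ is bounded away from zero, and that*
$$\max_is_i=O(M^2),\qquad \sum_is_i^2=o(M^2). \tag{7}$$

*(i) For each $\kappa\in(0,1)$, uniformly on $[0,(1-\kappa)T]$,*
$$\|\Theta-\Theta^{\rm fr}\|\to0,\qquad \mathcal L(\Theta)-\mathcal L(\Theta^{\rm fr})\to0,\qquad \max_i|a_i-a_0-X_i|=o(M).$$

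*(ii) There is $\delta>0$, independent of $N$, such that $\|\Theta-\Theta^{\rm fr}\|$ first reaches $\delta$ at time $(1+o(1))T$.*

**Corollary 3.** *Assume (2) and $A(0)=a_0I$. Let the pairs $(b_i(0),c_i(0))$ be independent centered Gaussian vectors with both variances $\nu/N$ and correlation $\varrho\in(-1,1]$. Then the conclusions of Theorem 2 hold in probability, and*
$$T\sim\frac{\pi}{2|g|}\sqrt{\frac{N}{\big(\Lambda_*+\sqrt{\Lambda_*^2+\nu^2(1-\varrho^2)}\big)\log N}}. \tag{8}$$

This includes independent $B$ and $C$ ($\varrho=0$) and balanced ones ($\varrho=1$).

The delay comes from the diagonal parameterization. If $A$ is trained as a dense matrix from $A=a_0I$ and $B=C^\top$, its gradient stays proportional to $BB^\top$. The trajectory is then that of a one-state model for every $N$, in line with the reduction in [4].

## 4 Learning dynamics beyond the plateau

Theorem 2 does not say whether the target is eventually learned. We settle this in the white-input setting for targets
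$$h(z)=\sum_{k=1}^d\frac{\mu_k}{1-\lambda_kz},\qquad \mu_k>0,\quad a_0<\lambda_k<1. \tag{9}$$
These are the nonzero balanced SSMs with a symmetric transition matrix whose spectrum lies in $(a_0,1)$. Assumption (2) holds automatically, since
$$\Lambda_*=(1-a_0^2)h(a_0),\qquad g=\frac1{1-a_0^2}\sum_k\frac{\mu_k(\lambda_k-a_0)}{(1-a_0\lambda_k)^2}.$$

**Theorem 4.** *Consider the white-input setting with target (9). Let $A(0)=a_0I$, and let $B(0)=C(0)^\top$ have independent $\mathcal N(0,\nu/N)$ entries. For fixed $\varepsilon\in(0,\mathcal L_*)$, let $t_\varepsilon$ be the first time at which $\mathcal L=\varepsilon$. Then*
$$t_\varepsilon\sqrt{\frac{\log N}{N}}\longrightarrow\frac{\pi}{2g\sqrt{2\Lambda_*}}\quad\text{in probability.} \tag{10}$$
*Moreover, there is an integer $n_d$ depending only on $d$, with $n_1=1$, for which the following holds with probability tending to one. Except for the $n_d$ states with the largest $|b_i(0)|$, every pole stays within $N^{-1/5}$ of $a_0$ up to time $t_\varepsilon$.*

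The limit (10) does not depend on $\varepsilon$. The rescaled learning curve $\mathcal L(sT)$ therefore converges to a single step, equal to $\mathcal L_*$ for $0<s<1$ and to zero for $s>1$. All $d$ modes are acquired within a vanishing fraction of the training time.

For example, take $A(0)=0$ and a target (9) with impulse response $h_0,h_1,h_2,\dots$. Then
$$t_\varepsilon\sim\frac{\pi}{2h_1}\sqrt{\frac{N}{2h_0\log N}},$$
so the first two coefficients determine the time needed to learn the whole response.

The proof rests on a sign property. Whenever the escaped states and the remaining gain settle with nonzero error, the force $R'(a_0)$ on the remaining poles is again positive. The runners-up therefore keep the progress made on the plateau and escape soon after the winner. Each escape lowers the loss, and there are only finitely many levels at which it can settle.

## 5 Conclusion

Starting from a shared pole and Gaussian weights, the frozen solution describes a fully trained diagonal SSM for a time of order $\sqrt{N/\log N}$, with the constant in (8). In the setting of Theorem 4, this is also the time needed to reach any fixed accuracy below the plateau.

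Our results concern gradient flow with real poles and a common learning rate. Multiplying the learning rate of $A$ by $N$, for instance, removes $N$ from (3). We have not determined the curve beyond the first plateau for unbalanced weights, for stacks, or for targets with poles on both sides of $a_0$. For evenly spaced poles, Appendix B gives only a lower bound.

## Appendix A: Proofs

The letters $\gamma,\Gamma$ denote positive constants independent of $N$ that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and $N$ is always large. Since the loss decreases, $R$, $R'$ and $R''$ are bounded on compact subsets of $(-1,1)$, uniformly in time and $N$.

### A.1 The plateau

**Proof of Proposition 1.** Symmetry is preserved, and (3) follows from (1) with $\Lambda=Nb_i^2$. Fix a small $\delta$. While $|a-a_0|\le\delta$, the gain is bounded, so $|\dot a|\lesssim1/N$. After a bounded time the first equation keeps $\Lambda$ within $O(\delta)$ of $\Lambda_*$. From then on $N\dot a=\Lambda_*g+O(\delta)$. ∎

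**Proof of Theorem 2.** Call the map $(b,c)\mapsto(b\cosh u+c\sinh u,\ c\cosh u+b\sinh u)$ *rotation by $u$*. Rotating every initial pair by $u$ gives the total gain
$$\Lambda(u)=Pe^{2u}-Qe^{-2u},\qquad P,Q=\tfrac14\|B(0)\pm C(0)^\top\|^2.$$
The frozen flow is rotation by $\theta^{\rm fr}(t)$, where $\dot\theta^{\rm fr}=\sigma(a_0)-\eta(a_0)\Lambda(\theta^{\rm fr})$. We have $P\asymp1$ and $Q\lesssim1$. Hence the root $\theta_*$ of $\Lambda(\theta_*)=\Lambda_*$ is bounded, $\Lambda'\gtrsim1$ on bounded sets, and $|\theta^{\rm fr}-\theta_*|\lesssim e^{-\gamma t}$.

For the full flow put
$$x_i=a_i-a_0,\qquad \theta=\int_0^tR(a_0),\qquad \zeta=\theta-\theta_*,\qquad v_i=\int_0^t\big(R(a_i)-R(a_0)\big).$$
Then $(b_i,c_i)$ is the rotation of $(\bar b_i,\bar c_i)$ by $\zeta+v_i$. Let $\hat g_i$ be the mean of $R'$ between $a_0$ and $a_i$. The exact equations are
$$\dot v_i=\hat g_ix_i,\qquad \dot x_i=R'(a_i)\,\omega_i(\zeta+v_i),\qquad \omega_i(u)=\bar b_i\bar c_i\cosh2u+\tfrac12s_i\sinh2u. \tag{11}$$
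System (4) becomes $\dot V_i=gX_i$, $\dot X_i=g\omega_i(V_i)$, with zero initial values.

Put $e_N=\sum_is_i^2/M^2$, which tends to zero. Since $M^2\le\max_is_i$, we have $M^2\le e_N$, so $M\to0$.

*Part (i).* Constants here may depend on $\kappa$. If $\bar b_i\bar c_i=0$, then $X_i=V_i=0$. Otherwise the integral in (5), started at $|X_i(t)|$, gives
$$\frac1{|X_i(t)|+\sqrt{s_i}}\le|g|(T_i-t)\le\frac1{|X_i(t)|}. \tag{12}$$
Thus $|X_i|\lesssim M$ and $|V_i|\lesssim1$ on $[0,(1-\kappa)T]$.

Let $z_i=|v_i-V_i|+|x_i-X_i|/M$. Work up to the first time in this interval at which some $z_i$ or $|\theta-\theta^{\rm fr}|$ reaches $1$. By (11),
$$|x_i|\lesssim s_iT,\qquad |v_i|\lesssim s_iT^2. \tag{13}$$
It follows that
$$\|f-\Lambda(\theta)\varphi(a_0)\|\lesssim\sum_is_i(|v_i|+|x_i|)\lesssim e_N.$$
So $\theta$ solves the equation of $\theta^{\rm fr}$ up to an error $O(e_N)$. Since $\Lambda'\gtrsim1$,
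$$|\theta-\theta^{\rm fr}|\lesssim e_N,\qquad |\zeta|+|\hat g_i-g|+|R'(a_i)-g|\lesssim e^{-\gamma t}+e_N+M. \tag{14}$$
Subtracting the two systems gives $\dot z_i\lesssim M(z_i+e^{-\gamma t}+e_N+M)$ almost everywhere. As $MT\asymp1$, Grönwall's inequality yields $z_i\lesssim e_N+M$. The threshold $1$ is therefore never reached.

Finally, (13) and (14) give $\|\Theta-\Theta^{\rm fr}\|^2\lesssim e_N$ and $\|f-f^{\rm fr}\|\lesssim e_N$. This proves (i).

*Part (ii).* Fix $\kappa_0\in(0,1)$, and suppose that $\|\Theta-\Theta^{\rm fr}\|\le\delta$ on $[0,(1+\kappa_0)T]$. By (i), it suffices to reach a contradiction for a small $\delta$ independent of $\kappa_0$.

For $t\ge T/2$, the parameters are within $2\delta$ of the frozen limit. So $\hat g_i/g$ and $R'(a_i)/g$ lie in $[1/2,2]$.

We claim that $|\zeta|<1$ at these times, as is true at $T/2$. Call a state light if $s_i\le\sqrt{e_N}M^2$. The other states have $\sum s_i\le\sqrt{e_N}$. While $|\zeta|\le1$, a continuity argument in (11) gives $|v_i|\lesssim s_iT^2=o(1)$ for every light state. We also have
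$$b_i+c_i=e^{\zeta+v_i}(\bar b_i+\bar c_i),\qquad \sum_{\rm light}(\bar b_i+\bar c_i)^2\ge4\Lambda_*-o(1).$$
Hence $|e^\zeta-1|\lesssim\delta$, which proves the claim.

Take a state $i$ attaining $M$, and put
$$\chi=\operatorname{sign}(\bar b_i\bar c_i),\qquad y=\chi\operatorname{sign}(g)\,x_i,\qquad q=\sqrt{s_i}\,e^{\chi v_i}.$$
Consider the time $(1-\kappa)T$ for small $\kappa$. By $z_i\to0$, (12), and $X_i^2\le|\omega_i(V_i)|\le s_ie^{2|V_i|}$, we have $y,q\gtrsim M/\kappa$ and $\chi v_i\ge2$. These constants do not depend on $\kappa$.

From then on, (11) gives $\dot y\gtrsim q^2$ and $\dot q\gtrsim yq$. Hence $\min(y,q)$ blows up within a further time $O(\kappa/M)$. For small $\kappa$ this occurs before $(1+\kappa_0)T$, contradicting $|x_i|\le\delta$. ∎

**Proof of Corollary 3.** The initial variables $(b_i\pm c_i)/2$ are independent, with variances $\nu(1\pm\varrho)/(2N)$. The frozen flow multiplies them by $e^{\pm\theta_*}$; call the results $u_i^\pm$. The sums $\bar P=\sum(u_i^+)^2$ and $\bar Q=\sum(u_i^-)^2$ satisfy
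$$\bar P-\bar Q=\Lambda_*,\qquad 4\bar P\bar Q\to\nu^2(1-\varrho^2).$$
Thus $2\bar P\to\Lambda_*+\sqrt{\Lambda_*^2+\nu^2(1-\varrho^2)}$.

The AGM lies between the geometric and arithmetic means, so
$$|(u_i^+)^2-(u_i^-)^2|\le\mathrm{AGM}(|\bar b_i|,|\bar c_i|)^2\le\max\big((u_i^+)^2,(u_i^-)^2\big).$$
The maxima of $(u_i^+)^2$ and $(u_i^-)^2$ are $(2\bar P+o(1))\log N/N$ and $(2\bar Q+o(1))\log N/N$. At the index attaining the first, independence gives $(u_i^-)^2=O_{\mathbb P}(1/N)$. Therefore $M^2\sim2\bar P\log N/N$ and $\max_i s_i\lesssim M^2$. Since $\sum s_i^2=O_{\mathbb P}(1/N)$, condition (7) holds. ∎

### A.2 The levels at which learning can settle

For the rest of Appendix A we work in the setting of Theorem 4. Here $R=h-f$, the weights $w_i=b_i^2$ are positive, and $\sum_iw_i=f(0)\le\|f\|\lesssim1$. The loss decreases at the rate
$$\mathcal D=\sum_i\big(w_i^2R'(a_i)^2+2w_iR(a_i)^2\big),\qquad \int\mathcal D\,dt\lesssim1.$$
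In $f'(a_i)=\sum_jw_ja_j/(1-a_ja_i)^2$, a term of sign opposite to $a_i$ has size at most $w_j$. For $|a_i|\ge1/2$ this gives
$$\frac{d|a_i|}{dt}\le\Gamma w_i-\frac{w_i^2}{2(1-a_i^2)^2}\lesssim(1-a_i^2)^2. \tag{15}$$
So the flow exists for all time, with its poles in $(-1,1)$.

A *resting model* is a function $f=W\varphi(a_0)+\sum_{j=1}^mw_j\varphi(\alpha_j)\neq h$, with $W\ge0$, $w_j>0$ and distinct $\alpha_j\in(-1,1)\setminus\{a_0\}$, such that
$$WR(a_0)=0,\qquad R(\alpha_j)=R'(\alpha_j)=0\quad(j\le m).$$
Double interpolation of this kind is the classical optimality condition in $H^2$ model reduction [13]. Error formulas like (16) are standard in the rational approximation of Cauchy transforms; see [14].

**Lemma 5.** *A resting model has $R(a_0)>0$ if $W=0$, and $R'(a_0)>0$ if $W>0$. The losses of resting models with $W>0$ take at most $n_d$ values, where $n_d$ depends only on $d$ and $n_1=1$.*

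*Proof.* Let $\beta_\alpha(z)=(z-\alpha)/(1-\alpha z)$. Put $\beta=\prod_j\beta_{\alpha_j}^2$ if $W=0$, and $\beta=\beta_{a_0}\prod_j\beta_{\alpha_j}^2$ otherwise. Then $R/\beta\in H^2$, multiplication by $\beta$ is an isometry, and $f\perp\beta H^2$. For $z\in(-1,1)$ it follows that
$$\frac{R(z)}{\beta(z)}=\langle R,\beta\varphi(z)\rangle=\langle h,\beta\varphi(z)\rangle=\sum_k\frac{\mu_k\beta(\lambda_k)}{1-\lambda_kz}. \tag{16}$$
Every $\beta(\lambda_k)$ is nonnegative because $\lambda_k>a_0$. They are not all zero because $R\neq0$. So the sum is positive. The sign claims follow from $\beta(a_0)>0$ in the first case, and from $\beta(a_0)=0<\beta'(a_0)$ in the second.

If $W>0$, then $R$ has at least $2m+1$ zeros with multiplicity and a numerator of degree at most $d+m$. Hence $m\le d-1$.

For each such $m$, these resting models are critical points of the loss as a function of $(W,w,\alpha)\in\mathbb R^{m+1}\times(-1,1)^m$. This function is rational, with degree bounded in terms of $d$. A semialgebraic set has a number of connected components bounded in terms of the dimension and the number and degrees of its defining polynomials, and each component is connected by piecewise smooth paths [15]. The loss is constant on each component of its critical set, which gives $n_d$. For $d=1$, the only possibility is $m=0$ and $W=\Lambda_*$. ∎

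Fix $n=n_d+1$, and write $W_N=\sum_{i>n}w_i$.

**Lemma 6.** *Take a sequence of balanced parameter values with $\varepsilon\le\mathcal L\lesssim1$, $\mathcal D\to0$ and $\max_{i>n}|x_i|\to0$. Along a subsequence, $f$ converges in $H^2$ to a resting model with $W=\lim W_N$.*

*Proof.* Pass to a subsequence on which $W_N$ and the pairs $(w_j,a_j)$, $j\le n$, converge.

Suppose that $|a_j|\to1$. All inner products between the $\varphi(a_i)$ are positive, so $w_j^2/(1-a_j^2)\le\|f\|^2$ and $w_j\to0$. Since $\dot a_j\to0$, (15) gives $w_j/(1-a_j^2)\to0$. Hence $w_j\varphi(a_j)\to0$ in $H^2$.

Thus $f$ converges in $H^2$, and $R$ converges locally uniformly with its derivatives. Because $\mathcal D\to0$, we have $W_NR(a_0)^2\to0$. Likewise $R=R'=0$ at the limiting pole of each state $j\le n$ with positive limiting weight. After merging equal poles, the limit is a resting model. None of those states has limiting pole $a_0$, since that would give $W>0$ and $R'(a_0)=0$, contrary to Lemma 5. ∎

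### A.3 The race between latent states

Put $p_i=w_ie^{-2\zeta}=\bar b_i^2e^{2v_i}$, and order the states so that $p_1(0)>p_2(0)>\cdots$. Then $p_1(0)=M^2$, $\sum_ip_i(0)=\Lambda_*$, and
$$\frac d{dt}\log p_i=2\hat g_ix_i,\qquad \dot x_i=R'(a_i)e^{2\zeta}p_i. \tag{17}$$

For fixed $j$, the $j$th largest of $N$ squared standard Gaussians is $(2+o(1))\log N$ in probability. Its gap to the next converges in law to an exponential variable [16]. Together with the Gaussian tail bound and Markov's inequality, this gives events of probability tending to one on which the hypotheses of Theorem 2 hold and, for $j\le n$,
$$p_j(0)\sim\frac{2\Lambda_*\log N}N,\qquad \frac1{\log^{2}N}\le\log\frac{p_j(0)}{p_{j+1}(0)}\le1,\qquad \#\{i:p_i(0)>M^2/2\}\le N^{2/3}. \tag{18}$$
We argue deterministically along any sequence of initializations from these events.

Let $S$ be the first time at which one of the following occurs:
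$$\mathcal L=\varepsilon,\qquad t=2T,\qquad \max_{i>n}p_i=N^{-3/4},\qquad \sum_{i>n}p_i\in\{\Lambda_*/4,\,17\Lambda_*\}. \tag{19}$$
We will show that $S\sim T$ and that $S=t_\varepsilon$.

**Lemma 7.** *On $[0,S]$ we have $|\zeta|\lesssim1$, $W_N\gtrsim1$ and $\max_{i>n}|x_i|\to0$. There are a fixed open interval $J\ni a_0$ and a set of times $E$ of measure $O(1)$ such that $R'\gtrsim1$ on $J$ at all times in $[0,S]\setminus E$.*

*Proof.* By (19), $e^{2\zeta}\asymp W_N\lesssim1$. For $i>n$, (17) then gives $|x_i|\lesssim N^{-3/4}T\to0$.

By Lemmas 5 and 6, there is $\gamma_0>0$ such that at each time $t\le S$ with $\mathcal D\le\gamma_0$, one of two alternatives holds:

- (A) $W_N\ge\gamma_0$ and $R'(a_0)\ge\gamma_0$;
- (B) $R(a_0)\ge\gamma_0$.

Indeed, counterexamples with $\gamma_0\to0$ and $N\to\infty$ would have a limit violating Lemma 5.

The set $E_0=\{\mathcal D>\gamma_0\}$ has measure $O(1)$. When $17\Lambda_*e^{2\zeta}<\gamma_0$, alternative (A) is impossible, so $\dot\zeta=R(a_0)>0$ outside $E_0$. Since $|\dot\zeta|\lesssim1$ always, $\zeta$ is bounded below. Thus $W_N\gtrsim1$.

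Alternative (B) now forces $\mathcal D\gtrsim1$, so it too holds only on a set of measure $O(1)$. Let $E$ be the union of that set with $E_0$. Outside $E$ we have (A), and the bound on $R''$ supplies $J$. ∎

A star in a superscript denotes a running maximum in time. Put $I_i(t)=\int_0^tp_i^*$. For a small constant $\delta$, let the *escape time* $\rho_i$ be the first time in $[0,S]$ at which $I_i=\delta$, or $\infty$ if there is none. A *doubling from level* $q=2^kp_i(0)$, $k\ge0$, is the interval between the first visits of $p_i$ to $q$ and to $2q$.

**Lemma 8.** *For sufficiently small fixed $\delta$, the following hold on $[0,\min(\rho_i,S)]$, with constants independent of $i,j$ and $\delta$.*

*(a) We have $p_i\ge p_i^*/2$ and $|x_i|\lesssim I_i\lesssim\sqrt{p_i^*}$. A completed doubling from level $q$ takes time $\asymp q^{-1/2}$, and an unfinished one takes time $\lesssim q^{-1/2}$.*

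*(b) If $\rho_i\le S$, the last doubling completed by time $\rho_i$ starts from a level $\asymp\delta^2$ and lowers the loss by $\gtrsim\delta^4$.*

*(c) For $j>i$, the quantity $D=\log(p_i/p_j)$ stays positive. Each completed doubling of $p_j$ multiplies $D^*$ by at least $1+\gamma$.*

*Proof.* (a) Drop the index and put $F(t)=\int_0^tp\le\delta$. By (17), $|x|\lesssim F$, so the pole stays in $J$. Since $|E|\lesssim1$,
$$x(t)\ge\gamma F(t)-\Gamma p^*(t).$$
Outside $E$ this gives $(\log p)'\ge\gamma F-\Gamma p^*$. At all times $|(\log p)'|\lesssim F\le\delta$. Integrating, for $s\le t$,
$$\gamma\int_s^tF-\Gamma\delta\le\log\frac{p(t)}{p(s)}\le\Gamma\int_s^tF. \tag{20}$$
For small $\delta$ it follows that $p\ge p^*/2$.

Suppose a doubling from level $q$ has lasted for time $\Delta$. Over that period $\int F\ge q\Delta^2/4$, so the lower bound in (20) gives $\Delta\lesssim q^{-1/2}$. Summing over levels gives $F\le I\lesssim\sqrt{p^*}$. For a completed doubling, the upper bound in (20) then gives $\log2\lesssim\Delta\sqrt q$.

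(b) Since $p(0)\to0$ and $\delta\lesssim\sqrt{p^*(\rho)}$, some doubling has been completed. Let $q$ be the level of the last one. By (a), $\sqrt q\lesssim I(\rho)=\delta\lesssim\sqrt q$. Its duration is $\gtrsim1/\delta$, which exceeds $|E|+1$ for small $\delta$. At its times outside $E$ we have $\dot x\gtrsim\delta^2$, and $\mathcal D\ge\dot x^2$.

(c) While $D>0$ we have $I_j\le I_i$, so (a) applies to both states. Let $Z=a_i-a_j$, and let $\hat g$ be the mean of $R'$ between the two poles. Then
$$\dot D=2\hat gZ,\qquad \dot Z=R'(a_i)(w_i-w_j)+O(p_j)Z.$$
Also $p_jD\lesssim w_i-w_j\lesssim p_iD$. The term $O(p_j)Z$ contributes an integrating factor $e^{O(\delta)}$, and $Z(0)=0$. Therefore
$$|Z|\lesssim\delta D^*,\qquad Z(t)\ge\gamma\int_0^tp_jD-\Gamma p_i^*(t)D^*(t).$$
Integrating as in (a) gives
$$D(t)-D(s)\ge\gamma\int_s^t\Big(\int_0^up_jD\Big)du-\Gamma\delta D^*(t).$$
In particular $D\ge(1-\Gamma\delta)D^*$, so $D$ cannot vanish.

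If $[s,t]$ is a completed doubling of $p_j$, part (a) shows that the double integral is $\gtrsim D^*(s)$. Hence
$$(1+\Gamma\delta)D^*(t)\ge(1+\gamma-\Gamma\delta)D^*(s).$$
Taking $\delta$ small completes the proof. ∎

### A.4 Proof of Theorem 4

Fix $\delta$ as in Lemma 8.

*Step 1: states escape one at a time.* Part (c) gives $\rho_1\le\rho_2\le\cdots$. For $j\le n$, apply it to $D=\log(p_j/p_{j+1})$ on $[0,\min(\rho_j,S)]$. Initially $D\ge(\log N)^{-2}$. Throughout, $D\lesssim\log N$, since $p_j\lesssim1$ and $p_{j+1}\ge1/N$. So $p_{j+1}$ completes only $O(\log\log N)$ doublings. Using the ordering again,
$$p_i(t)\le\frac{(\log N)^\Gamma}{N}\qquad\text{for }i>j,\quad t\le\min(\rho_j,S). \tag{21}$$

*Step 2: state $n$ does not escape.* We claim that $p_n<4N^{-1/2}$ on $[0,S]$. Suppose this fails along a subsequence. By (21), $\rho_{n-1}\le S$. Each state $j\le n$ then completes a doubling from a level in $[N^{-1/2},2N^{-1/2})$. By (21) and Lemma 8(a), this doubling lies between $\rho_{j-1}$ and $\rho_j$, where $\rho_0=0$. It lasts for time $\gtrsim N^{1/4}$, so it contains a time $u_j$ with $\mathcal D(u_j)\lesssim N^{-1/4}$.

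For $j<n$, the doubling in Lemma 8(b) lies between $u_j$ and $u_{j+1}$. Thus $\mathcal L(u_j)-\mathcal L(u_{j+1})\gtrsim\delta^4$. By Lemmas 6 and 7, along a further subsequence the models at times $u_1,\dots,u_n$ converge to resting models with $W>0$. These have $n=n_d+1$ distinct losses, contradicting Lemma 5.

The claim follows. By Lemma 8, $\rho_n=\infty$ and
$$|x_i|\lesssim I_i\le I_n\lesssim N^{-1/4}\qquad\text{for }i\ge n,\quad t\le S. \tag{22}$$
Moreover, (21) with $j=n$ excludes the third event in (19).

*Step 3: $S\sim T$.* Fix a small $\kappa$ and put $t_1=(1-\kappa)T$. On $[0,t_1]$, the proof of Theorem 2(i) and (6) give, uniformly in $i$,
$$\mathcal L\ge\mathcal L_*-o(1),\qquad \sum_i|p_i-p_i(0)|\to0,\qquad \frac{p_i(t)}{p_i(0)}=\sec^2\!\big(gt\sqrt{p_i(0)}\big)+o(1). \tag{23}$$
Hence $S>t_1$. Since $p_n(0)\sim M^2$, we also have $p_n(t_1)\gtrsim M^2/\kappa^2$. Summing the doubling times of $p_n$ after $t_1$ yields
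$$S-t_1\lesssim p_n^*(t_1)^{-1/2}\lesssim\kappa T. \tag{24}$$
The constants do not depend on $\kappa$, so $S/T\to1$. This excludes the second event in (19).

*Step 4: the remaining weights stay controlled.* Lemma 8(a) gives $\sum_{i>n}p_i\ge\Lambda_*/2-o(1)$.

For the upper bound, the states $i>n$ with $p_i(0)>M^2/2$ contribute $o(1)$, by (18) and (21). Every other state has $p_i^*(t_1)<8p_i(0)$, by (23) and $\sec^2(\pi/(2\sqrt2))<6$. Its doubling from $8p_i(0)$ to $16p_i(0)$ would take time $\gtrsim T$. For small $\kappa$, (24) shows that this doubling cannot finish by time $S$. Thus $\sum_{i>n}p_i\le16\Lambda_*+o(1)$, which excludes the fourth event.

Only the first event remains, so $t_\varepsilon=S\sim T$. Equation (10) follows from (18), and the statement about the poles follows from (22). ∎

## Appendix B: Further analysis of spread poles

A delay that grows with $N$ does not require the initial poles to coincide.

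**Proposition 9.** *Suppose the input is nonzero, $b_i(0)=c_i(0)=\sqrt{\nu/N}$, and the initial poles are evenly spaced on a fixed interval $[a_-,a_+]\subset(-1,1)$ with $a_-<a_+$. There is $\gamma>0$ such that every pole moves by $O(N^{-1/3})$ up to time $\gamma N^{1/3}$. In the white-input setting, if the target is a finite positive mixture of modes with a pole outside $[a_-,a_+]$, the loss stays bounded away from zero until then.*

*Proof.* Since $\mathrm{Re}\,G_k(a)\ge1/2$, we have $\langle f,U\rangle\ge\frac12\|U\|^2\sum_iw_i$. So $\sum_iw_i\lesssim1$, as in the white-input setting.

Put $t_0=\gamma N^{1/3}$, and work on $[0,t_0]$ while all displacements are at most $1/t_0$. Each state $i$ has $\gtrsim N/t_0$ neighbors $j$ whose initial poles are within $1/t_0$ of its own. For these,
$$\Big|\frac d{dt}\log\frac{w_i}{w_j}\Big|=2|R(a_i)-R(a_j)|\lesssim\frac1{t_0}.$$
So $w_i\asymp w_j$, and therefore $w_i\lesssim t_0/N$. The displacement of pole $i$ is then $\lesssim t_0^2/N=\gamma^3/t_0$. For small $\gamma$, the threshold $1/t_0$ is never reached.

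Up to time $t_0$, the model lies in the compact set of functions $\int\varphi(a)\,dm(a)$, where $m\ge0$ has bounded mass and is supported on a fixed, slightly larger interval. Choose this interval to omit a pole of the target. The Taylor coefficients of such a function are the moments of $m$, which determine $m$. So the target lies outside this compact set, at positive distance from it. ∎

## Appendix C: Extension to stacked layers

Consider $K$ layers with $N$ states each and output $U\prod_lH^{(l)}$. Layer $l$ starts from $A^{(l)}=a_0^{(l)}I$ and $B^{(l)}=C^{(l)\top}$, with independent $\mathcal N(0,\nu_l/N)$ entries. Define $\sigma,\eta,\Lambda_*$ and $r_*$ as before, with $\varphi(a_0)$ replaced by $\psi=U\prod_lG(a_0^{(l)})$.

When $\sigma>0$, let $\bar W_l$ be the unique positive numbers such that $\prod_l\bar W_l=\Lambda_*$ and $\bar W_l-\nu_l$ is independent of $l$. Put
$$g_l=\frac{\Lambda_*}{\bar W_l}\Big\langle r_*,\frac{\partial\psi}{\partial a_0^{(l)}}\Big\rangle .$$

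**Proposition 10.** *Fix $K$, and suppose that $\sigma>0$ and some $g_l\neq0$. Then the conclusions of Theorem 2 hold in probability for the stack, with $g_l$ in place of $g$ in layer $l$ and*
$$T\sim\frac{\pi}{2\max_l\big(|g_l|\sqrt{2\bar W_l}\big)}\sqrt{\frac N{\log N}}.$$

*Proof.* Layer $l$ obeys (1) with
$$R_l(a)=\Big\langle Y-f,\ UG(a)\prod_{m\neq l}H^{(m)}\Big\rangle.$$
It therefore obeys (11) with its own $\theta_l$. Take $M$ and $e_N$ over all layers, and let $T$ be the least blow-up time (5). Only the derivation of (14) changes.

The gains $W_l=\sum_iw_i^{(l)}$ all satisfy $\dot W_l=2\langle Y-f,f\rangle$. Their differences are conserved, so $\Pi=\prod_lW_l$ is an increasing function of $W_1$. Under (13) we have $f=\Pi\psi+O(e_N)$ and $W_l=W_l(0)e^{2\theta_l}+O(e_N)$. Hence
$$\dot W_1=2\Pi(\sigma-\eta\Pi)+O(e_N).$$
Without the error term, this is the frozen equation. Its solution reaches any fixed neighborhood of the exponentially stable equilibrium $\Pi=\Lambda_*$ in bounded time. Thus $W_l-W_l^{\rm fr}$ and $\theta_l-\theta_l^{\rm fr}$ are $O(e_N)$ uniformly in time, which gives (14) in each layer.

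The rest of (i) applies layer by layer, with $X_i=V_i=0$ in layers where $g_l=0$. The proof of (ii) applies to the layer containing the earliest blow-up. Finally, $\max_i(\bar b_i^{(l)})^2\sim2\bar W_l\log N/N$, which gives the formula for $T$. ∎
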